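# The Sparsity–Orthogonality Frontier for Reduced-rank Regressions with Overlapping Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse singular value decomposition asks for layers that are both sparse and orthogonal. We determine how far the two requirements can be reconciled when many layers have randomly overlapping supports. Given $r\approx\rho m$ nearly orthonormal vectors in $\mathbb R^m$ with about $s=m^\eta$ nonzero entries each, we find the exact limit of the smallest orthogonality defect among all families with a prescribed sparsity and a prescribed correlation with them. The limit is a staircase in the logarithm of the sparsity budget, and a polynomial algorithm attains it. It stays above a positive floor for every budget $o(m)$. We also show that orthogonal sparse layers explain a vanishing fraction of a coefficient matrix built from such vectors. Over a wide range of noise levels, the multiplicatively penalized estimator is consistent, while its orthogonality-constrained version is no better than zero for any regularization parameter. The proofs rest on a description of the spectral measures of all sparse vectors under a sparse random matrix.

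## 1 Introduction

Consider the multivariate regression model
$$S=CG+E, \tag{1.1}$$
where the columns of $S$, $G$ and $E$ hold the responses, predictors and errors. Chen, Chan and Stenseth (2010) proposed to fit $C$ by a sum of sparse unit-rank layers, each read as a pathway from a few predictors to a few responses. With unit weights and a common regularization parameter, their criterion is
$$\frac12\Big\|S-\sum_{k=1}^r a_kw_kz_k^\top G\Big\|_F^2+\lambda\,\mathrm{Pen},\qquad \mathrm{Pen}=\sum_k a_k\|w_k\|_1\|z_k\|_1, \tag{1.2}$$
where $a_k\ge0$ and $w_k,z_k$ are unit vectors. Their fitted layers need not be orthogonal, and they list orthogonality as a topic for discussion.

Later work has divided on this point. Mishra et al. (2017) and Chen et al. (2020) relax orthogonality, as did Witten et al. (2009) and Lee et al. (2010). Uematsu et al. (2019) call sparsity and orthogonality "two largely incompatible goals" and enforce both. So do Cory-Wright and Pauphilet (2022) for principal components. Del Pia and Zhou (2026) study the sparse orthonormal family best aligned with a given matrix. They prove NP-hardness for two columns and give an approximation scheme for any fixed number of columns. These results leave open how much orthogonality a given amount of sparsity permits when the layers are numerous.

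The published lower bounds that we know concern other questions. Lipton et al. (1979) bound the fill-in of one procedure, Gaussian elimination. Nelson and Nguyen (2013) bound the sparsity of incoherent vectors that outnumber the coordinates. Here every procedure is allowed, and so is any number of additional coordinates.

We answer the question for randomly overlapping layers. Suppose $r/m\to\rho\in(0,1)$ and each layer involves about $s=m^\eta$ of the $m$ responses. For small $\rho$ the layers are already nearly orthonormal. Three results are proved.

1. With between $s^L$ and $s^{L+1}$ nonzero entries per vector, and $o(m)$ in any case, the smallest orthogonality defect converges to the value of an explicit extremal problem for polynomials of degree $L$ (Theorem 2). This value has order $\rho^{L/2}$. Since $L\le1/\eta$, the defect cannot tend to zero unless the vectors become dense.
2. Every orthogonal decomposition whose layers have $o(m)$ nonzero entries each is asymptotically uncorrelated with $C$, although the true layers have only about $s^2$ (Theorem 3).
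3. Imposing orthogonality in (1.2) makes the estimator useless at the noise levels where ordinary least squares breaks down. Without the constraint, it tolerates polynomially more noise when $\eta<1/2$ (Theorem 4).

The common source is Theorem 1. Under a sparse random matrix, the spectral density of any sparse vector is asymptotically a polynomial, and this polynomial is nonnegative on the whole real line, even far outside the spectrum.

Several ideas have antecedents. Polynomial orthogonalization goes back to Kovarik (1970) and Björck and Bowie (1971). Brooks and Lindenstrauss (2013) test localized vectors against Chebyshev polynomials. Guruswami et al. (2021) use vectors supported on trees to study sparse random matrices. Charikar et al. (2009) use tree kernels that are positive on small sets but not globally. The splitting of a limiting operator into creation and annihilation parts is standard in free probability (Nica and Speicher, 2006). The new step is to establish that splitting simultaneously for all vectors with $o(m)$ nonzero entries, including vectors chosen after seeing the matrix.

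Section 2 formulates the orthogonalization problem and gives the algorithm. Section 3 passes to two-sided layers and estimation. Section 4 states and proves the theorems, and Section 5 discusses their scope.

We write $\|\cdot\|$ for the Euclidean or operator norm and $\langle\cdot,\cdot\rangle$ for the Euclidean or trace inner product. The quantities $\|\cdot\|_0$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise.

## 2 Sparse Orthogonalization

### 2.1 Overlapping Layers

Let $U$ be the $m\times r$ matrix with entries
$$u_{ik}=\xi_{ik}g_{ik}/\sqrt s,\qquad \xi_{ik}\sim\mathrm{Bernoulli}(s/m),\quad g_{ik}\sim N(0,1), \tag{2.1}$$
all variables being independent, and put $\Sigma=U^\top U$. When $r/m\to\rho\in(0,1)$ and $s\to\infty$, the spectrum of $\Sigma$ follows the Marchenko–Pastur law $\nu$. This law has mean $1$, variance $\rho$ and support $[(1-\sqrt\rho)^2,(1+\sqrt\rho)^2]$. Its orthonormal polynomials satisfy
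$$\sqrt\rho\,\pi_{j+1}(t)=\{t-1-\rho I(j\ge1)\}\pi_j(t)-\sqrt\rho\,\pi_{j-1}(t),\qquad \pi_0=1,\quad\pi_{-1}=0. \tag{2.2}$$

We wish to replace $U$ by a sparse matrix $W$ that is closer to orthonormal. The matrix $W$ has $r$ columns and at least $m$ rows. Additional rows represent responses on which no layer acts, and $U$ is padded with zeros there. For a budget $b$ and a correlation level $\kappa\in(0,1]$, define
$$\Delta(b,\kappa)=\inf\big\{r^{-1/2}\|W^\top W-I\|_F:\ \|W\|_0\le rb,\ \langle W,U\rangle\ge\kappa r\big\}. \tag{2.3}$$
We call the quantity being minimized the defect of $W$. The defect of $U$ tends to $\sqrt\rho$.

### 2.2 A Polynomial Algorithm

For an integer $L\ge1$, consider the following problem in two real polynomials $p,q$:
$$\Delta_L(\kappa)=\min\Big\{\|q-1\|_{L^2(\nu)}:\ \deg q\le L,\quad q(t)\ge tp(t)^2\ \text{for all }t\ge0,\quad\int tp(t)\,d\nu\ge\kappa\Big\}. \tag{2.4}$$
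The constraints force $2\deg p+1\le L$, so this is a finite-dimensional convex program. Its sublevel sets are compact, so the minimum is attained.

**Polynomial Orthogonalization Algorithm**

1. Solve (2.4).
2. Write $q(t)-tp(t)^2=tp_1(t)^2+p_2(t)^2$.
3. Form $W$ by stacking $Up(\Sigma)$, $Up_1(\Sigma)$ and $p_2(\Sigma)$ vertically.

**Lemma 1.** Step 2 is always possible. The output satisfies $W^\top W=q(\Sigma)$ and $\langle W,U\rangle=\mathrm{tr}\{\Sigma p(\Sigma)\}$. If all rows and columns of $U$ have at most $2s$ nonzero entries, then each column of $W$ has at most $3(L+1)(2s)^L$.

*Proof:* A polynomial that is nonnegative on $[0,\infty)$ is a nonnegative constant times factors $t+c$ with $c\ge0$ and factors
$$t^2+c_1t+c_0=(t-\sqrt{c_0})^2+(c_1+2\sqrt{c_0})t,\qquad c_1^2\le4c_0.$$
Each has the form $\phi^2+t\chi^2$. This form is preserved by products, since
$$(\phi^2+t\chi^2)(\tilde\phi^2+t\tilde\chi^2)=(\phi\tilde\phi-t\chi\tilde\chi)^2+t(\phi\tilde\chi+\chi\tilde\phi)^2.$$
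The leading coefficients of $tp^2$, $tp_1^2$ and $p_2^2$ cannot cancel, so each has degree at most $L$. Each block of $W$ is therefore a combination of at most $L+1$ products of at most $L$ factors $U$ or $U^\top$. The two identities are immediate. ∎

### 2.3 Size of the Remaining Defect

**Lemma 2.** We have $\Delta_1(\kappa)=\kappa^2\sqrt\rho$, and for every $L\ge1$,
$$\Delta_L(\kappa)\ge\frac12\Big(\frac{\kappa^2\sqrt\rho}{10L^2}\Big)^L.$$
Also $\Delta_2(\kappa)\le9\rho\kappa^4/\{4(1-\kappa^2)\}$ for $\kappa<1$, and $\Delta_L(\kappa)\le(3\sqrt\rho)^L/4$ for $L\ge3$ and $\kappa\le1-\rho/2$. Thus $\Delta_L(\kappa)\asymp\rho^{L/2}$ as $\rho\to0$, for fixed $L$ and $\kappa<1$.

*Proof:* For $L=1$, $p$ is a constant at least $\kappa$, so the slope of $q$ is at least $\kappa^2$. The pair $p=\kappa$, $q=1+\kappa^2(t-1)$ is therefore optimal.

For $L=2$, take $p=\kappa$ and $q=1+\kappa^4(t-1)^2/\{4(1-\kappa^2)\}$. For $L\ge3$, take $p=(3-t)/2$ and $q=1+(t-1)^L/4$. Then $\int tp\,d\nu=1-\rho/2$ and
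$$q-tp^2=\tfrac14(t-1)^2\{(t-1)^{L-2}+4-t\}\ge0\qquad(t\ge0).$$
The upper bounds follow because $|t-1|\le3\sqrt\rho$ on the support of $\nu$.

For the lower bound, let $t_0=9L^2/\kappa^2$ and suppose $q\le2$ on $[0,t_0]$. Then $\zeta p(\zeta^2)$ has degree at most $L$ and is bounded by $\sqrt2$ for $\zeta^2\le t_0$. By Bernstein's inequality, its derivative on $[-2,2]$ is at most $\sqrt2L/\sqrt{t_0-4}\le2\kappa/3$ in absolute value. Hence $|p|\le2\kappa/3$ on $[0,4]$, contradicting $\int tp\,d\nu\ge\kappa$.

Thus $q(t)-1>1$ at some $t\in[0,t_0]$. There (2.2) gives $|\pi_j(t)|\le\{(t_0+1)/\sqrt\rho\}^j$. Expanding $q-1$ in $\pi_0,\dots,\pi_L$ yields $1<2\{(t_0+1)/\sqrt\rho\}^L\|q-1\|_{L^2(\nu)}$. ∎

## 3 Extension to Two-sided Layers

Take $m$ predictors and $m$ responses, and let
$$C=UDV^\top=\sum_{k=1}^rd_ku_kv_k^\top, \tag{3.1}$$
where $V$ is an independent copy of $U$ and $D=\mathrm{diag}(d_1,\dots,d_r)$. A representation $M=\sum_ka_kw_kz_k^\top$ with $a_k\ge0$ is called *orthogonal* if both $(w_k)$ and $(z_k)$ are orthonormal. We write $\mathrm{Pen}(M)$ for the penalty (1.2) of the representation under consideration.

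For estimation we use the orthogonal design $GG^\top=I$, which includes biclustering, with independent $N(0,\sigma^2)$ errors that are independent of $C$. Then $Y=SG^\top=C+\sigma Z$, where $Z$ has independent standard normal entries. Up to a constant, (1.2) equals
$$\tfrac12\|Y-M\|_F^2+\lambda\,\mathrm{Pen}(M). \tag{3.2}$$
Let $\hat C_\lambda$ be any global minimizer over representations with $r$ layers. Let $\hat C_\lambda^\perp$ be any global minimizer over orthogonal representations with $r$ layers.

## 4 Theoretical Property

Limits are taken as $m\to\infty$. We use the following conditions.

**C1.** $U$ follows (2.1), with $r/m\to\rho\in(0,1)$ and $\log s/\log m\to\eta\in(0,1)$.

**C2.** $b\ge1$, $b=o(m)$ and $\limsup\log b/\log s<L+1$, where $L\ge1$ is a fixed integer.

**C3.** $C$ follows (3.1), and the $d_k$ are nonrandom numbers in $[d_*,1]$ for a fixed $d_*>0$.

Under C1, every sequence $1\le b=o(m)$ satisfies C2 with $L=\lfloor1/\eta\rfloor$.

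We begin with some random matrix estimates. Put $n=m+r$ and
$$B=\begin{pmatrix}0&U\\U^\top&0\end{pmatrix},\qquad P=\frac1s\begin{pmatrix}0&\xi\\\xi^\top&0\end{pmatrix},\qquad\Lambda=\begin{pmatrix}\rho I_m&0\\0&I_r\end{pmatrix}.$$
The two blocks of coordinates are the response side ($-$) and the layer side ($+$). Products and squares of vectors are entrywise.

Let $\mu_+$ and $\mu_-$ be the spectral measures, at the first coordinate, of the Jacobi matrices with zero diagonal and off-diagonal sequences $(1,\sqrt\rho,1,\dots)$ and $(\sqrt\rho,1,\sqrt\rho,\dots)$. Squaring the first matrix and comparing with (2.2) shows that $\mu:=\mu_+$ is the symmetric law of $\pm\sqrt t$, $t\sim\nu$. Let $\Gamma_\ell$ be the diagonal matrix equal to $\int\zeta^\ell d\mu_\pm$ on side $\pm$.

**Proposition 1.** Assume C1. With probability tending to one, the row sums of $P$ equal $\Lambda_{vv}+o(1)$ uniformly. Moreover, with $\varpi=s^{-1/2}\log m$, all $y,z$ in the unit ball satisfy
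$$\langle y^2,Pz^2\rangle\le m^{-1}+\varpi\|y\|_\infty\|z\|_\infty,\qquad\|Pz^2\|\le2m^{-1/2}+\varpi\|z\|_\infty. \tag{4.1}$$
Conditionally on such $\xi$, every moment of $\|B\|$ is bounded, $\Pr(\|B\|\le3)\to1$, and for each $\ell$,
$$\max_v|(B^\ell-\Gamma_\ell)_{vv}|\to_p0. \tag{4.2}$$

*Proof:* Chernoff's bound gives the row sums. In particular, each row of $B$ has at most $2s$ nonzero entries. The matrix Bernstein inequality (Tropp, 2012) gives
$$\Pr(\|P-\mathbb EP\|>t)\le2n\exp\{-st^2/(2+2t/3)\}.$$
Take $t=\varpi$. Since $0\le(\mathbb EP)_{uv}\le1/m$ and $\|z^2\|\le\|z\|_\infty$, we obtain (4.1).

Now condition on $\xi$. Theorem 1.1 of Bandeira and van Handel (2016) gives, for each $\epsilon>0$,
$$\mathbb E\|B\|\le(2+\epsilon)\max_u\Big(\sum_vP_{uv}\Big)^{1/2}+K_\epsilon\big(\max_{u,v}P_{uv}\log n\big)^{1/2}.$$
The norm is $\sqrt{2/s}$-Lipschitz in the $g_{ik}$, so Gaussian concentration proves the claims about $\|B\|$.

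For odd $\ell$, both diagonals in (4.2) vanish. For even $\ell$, expand $\mathbb E(B^\ell)_{vv}$ over closed walks that use every edge an even number of times. Walks visiting fewer than $\ell/2$ new vertices contribute $O(1/s)$. The others traverse a tree and are coded by Dyck paths. An upward step from $u$ has $s\{\Lambda_{uu}+o(1)\}$ choices, each of weight $1/s$. The sum is thus $(\Gamma_\ell)_{vv}+o(1)$.

The Gaussian Poincaré inequality gives variance $O(1/s)$. By hypercontractivity, the $j$th absolute central moment is $O(s^{-j/2})$. A union bound with $j>2/\eta$ proves (4.2). ∎

For $j\ge1$, (4.2) and $\mathrm{tr}(UU^\top)^j=\mathrm{tr}\,\Sigma^j$ give
$$r^{-1}\mathrm{tr}\,\Sigma^j\to_p\int t^jd\nu,\qquad\mu_-=\rho\mu+(1-\rho)\delta_0. \tag{4.3}$$
We also use *sign symmetry*: conjugating $B$ by a diagonal sign matrix preserves its conditional law. Distinct off-diagonal entries of $B^\ell$, up to transposition, are therefore orthogonal in $L^2$ to one another and to the diagonal entries. The same holds for powers of a principal submatrix.

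Let $\psi_\tau$ clip every coordinate to $[-\tau,\tau]$, and put $\beta_N=N\log(en/N)$. For a set $H$ of coordinates, let $\Pi$ be the projection onto its complement.

**Lemma 3.** Assume C1, and fix $\ell\ge1$ and $\delta\in(0,1)$. There are constants $K=K(\ell)$ and $K'=K'(\ell,\delta)$ for which the following holds with probability tending to one. For all $N,\tau^{-2}\in\{1,\dots,n\}$, all $H$ of size $N$, and all $y,z$ in the unit ball supported on $H$:

(a) $|\langle y,Bz\rangle|\le K\delta+K'\{\beta_N\langle y^2,Pz^2\rangle\}^{1/2}$.

(b) $|\langle By,\psi_\tau(\Pi Bz)\rangle-\langle y,\Lambda z\rangle|\le K\delta+K'\tau\beta_N^{1/2}+3\|Pz^2\|/\tau$.

(c) If $w_0=\psi_{\delta\tau}(\Pi Bz)$ and $w_{i+1}=\psi_\tau(\Pi Bw_i)$, then
$$|\langle w_0,w_\ell\rangle-\langle w_0,\Gamma_\ell w_0\rangle|\le K\delta+K'\tau\beta_N^{1/2}.$$

*Proof:* Condition on $\xi$ as in Proposition 1. The value of $K$ may change between occurrences.

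Round $y,z$ toward zero to the grid $\delta N^{-1/2}\mathbb Z^H$. On $\{\|B\|\le3\}$, this changes each left side by at most $K\delta$ and does not increase any right side. By a volume bound, the unit ball contains at most $(9/\delta)^N$ grid points. There are thus at most $e^{\beta_N}(9/\delta)^{2N}$ triples $(H,y,z)$.

It suffices to show, for a fixed triple, that each inequality with $K'\beta_N^{1/2}$ replaced by $K\sqrt N+t$ fails on $\{\|B\|\le3\}$ with probability at most $2e^{-t^2/K}$. Indeed $\beta_N\ge\max(N,\log n)$, so a large multiple of $\beta_N^{1/2}$ as $t$ permits a union bound over the triples, $N$ and $\tau$.

For (a), $\langle y,Bz\rangle$ is centered Gaussian with variance at most $2\langle y^2,Pz^2\rangle$.

For (b), put $\alpha_u^2=(Py^2)_u$ and $\omega_u^2=(Pz^2)_u$, so that $\sum_u\alpha_u^2\le2$. The variables $(By)_u\psi_\tau((Bz)_u)$, $u\notin H$, are independent because they involve disjoint edges. Their sub-Gaussian norms are at most $K\tau\alpha_u$. Hence their sum deviates from its mean by $t\tau$ with probability at most $2e^{-t^2/K}$. Gaussian integration by parts shows that the mean is
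$$\sum_{u\notin H}(P(yz))_u\Pr\{|(Bz)_u|<\tau\}.$$
We have $\sum_u(P(yz))_u=\langle y,\Lambda z\rangle+o(1)$. The mean differs from this full sum by at most
$$\sum_u\alpha_u\omega_u\{I(u\in H)+\omega_u/\tau\}\le\sqrt2\{(\sqrt N\|Pz^2\|)^{1/2}+\|Pz^2\|/\tau\}\le\tau\sqrt N+3\|Pz^2\|/\tau.$$

For (c), condition also on the weights of the edges meeting $H$. This fixes $w_0$, and we may assume $\|w_0\|\le3$. The matrix $B'=\Pi B\Pi$ is distributed as $\Pi\tilde B\Pi$, where $\tilde B$ is an independent copy of $B$ given $\xi$. We first locate the typical value of $F=\langle w_0,w_\ell\rangle$.

Let $\bar w_i=B'^iw_0$. Sign symmetry gives $\mathbb E\bar w_{iu}^2\le\|w_0\|_\infty^2\mathbb E\|B'\|^{2i}\le K\delta^2\tau^2$. By hypercontractivity,
$$\mathbb E\|\bar w_i\|_4^4\le K\sum_u(\mathbb E\bar w_{iu}^2)^2\le K\delta^2\tau^2.$$
On $\{\|B'\|\le3\}$, the inequality $|x-\psi_\tau(x)|\le x^2/\tau$ gives
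$$\|w_{i+1}-\bar w_{i+1}\|\le3\|w_i-\bar w_i\|+\|\bar w_{i+1}\|_4^2/\tau.$$
Thus $\|w_\ell-\bar w_\ell\|\le K\delta$ with probability at least $0.9$.

By sign symmetry, the off-diagonal part of $\langle w_0,B'^\ell w_0\rangle$ has second moment at most $K\delta^2\tau^2$. The matrix $B'^\ell-\tilde B^\ell$ has rank at most $2\ell N$. When $\|\tilde B\|\le3$, replacing $B'^\ell$ by $\tilde B^\ell$ in the diagonal part therefore costs at most $K\min(1,\tau^2N)\le K\tau\sqrt N$. Apply (4.2) to $\tilde B$. For large $m$, with probability at least $3/4$,
$$\|B'\|\le3\quad\text{and}\quad|F-\langle w_0,\Gamma_\ell w_0\rangle|\le K\delta+K\tau\sqrt N. \tag{4.4}$$

Finally, changing the Gaussian weights by a vector of length $e$ changes $B'w$ by at most $2e\|w\|_\infty$. This follows from Cauchy–Schwarz, since each row has at most $2s$ entries. Every $w_i$ is bounded by $\tau$ coordinatewise, so induction shows that $F$ is $K\tau$-Lipschitz on $\{\|B'\|\le3\}$. Extend $F$ from this set with the same Lipschitz constant. The median of the extension lies in the interval specified by (4.4), and Gaussian concentration completes the proof. ∎

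We shall use countably many events whose probabilities tend to one. Every subsequence has a further subsequence along which, almost surely, each of them occurs for all large $m$. Call such a realization *regular*. Convergence in probability follows once we prove convergence on regular realizations.

### 4.1 Spectral Measures of Sparse Vectors

Let $\mathcal P_L$ be the set of polynomials $h$ of degree at most $2L$ with $h\ge0$ on all of $\mathbb R$ and $\int h\,d\mu\le1$. This set is compact and convex.

**Theorem 1.** Under C1 and C2, for every fixed $\ell_0$,
$$\sup_{\|x\|=1,\ \|x\|_0\le b}\ \min_{h\in\mathcal P_L}\ \max_{1\le\ell\le\ell_0}\Big|x^\top B^\ell x-\int\zeta^\ell h(\zeta)\,d\mu\Big|\to_p0.$$
On a regular realization, convergence holds for every sequence $b$ satisfying C2.

*Proof:* Fix a regular realization. Suppose that, along a subsequence, some unit vectors $x_m$ with $\|x_m\|_0\le b$ keep the displayed distance bounded away from zero. In this proof, limits are taken along a free ultrafilter on that subsequence.

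Let $\mathcal H$ be the Hilbert ultraproduct. Its elements are bounded sequences of vectors in $\mathbb R^n$, with inner product $\lim\langle y_m,z_m\rangle$, modulo null sequences. The matrices $B,\Lambda,\Gamma_\ell$ act on $\mathcal H$ as bounded self-adjoint operators, and $(x_m)$ defines a unit vector $x$.

*Step 1: scales.* Fix an integer $J>2/\eta$. For $1\le j<J$, call a sequence $N\ge1$ *$j$-small* if $\lim\log N/\log m\le j/J$. Call it $J$-small if $\lim N/m=0$. Sets are $j$-small if their sizes are bounded by such a sequence.

Let $\mathcal S_j$ be the closure of the subspace of vectors with $j$-small support, and let $Q_j$ project onto it. Put $\mathcal S_j=\{0\}$ for $j\le0$, and write
$$R_j=Q_j-Q_{j-1},\qquad\mathcal S=\mathcal S_J,\qquad Q=Q_J,\qquad Q_j^\perp=I-Q_j.$$
The projections onto the two sides commute with every $Q_j$, while $B$ exchanges the sides. We need three facts.

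(F1) If $v\perp\mathcal S_j$, its restriction $v_H$ to any $j$-small set is null, because $\|v_H\|^2=\langle v,v_H\rangle$.

(F2) Every $z$ in the range of $R_j$ with $\|z\|<1$ is a limit of vectors in the unit ball with $j$-small support and entries at most $m^{-(j-1)/(2J)}$ in absolute value. Indeed, fewer than $m^{(j-1)/J}$ entries exceed this level, so (F1) lets us delete them. Then restrict $z$ to the support of an approximant from $\mathcal S_j$.

(F3) Let $\delta>0$ and finitely many $v\in\mathcal H$ be given. Any $j$-small set can be enlarged to a $j$-small set $H$, and a $j$-small integer $\tau^{-2}\le n$ can be chosen, so that $\tau^2\beta_{|H|}\to0$ and
$$\|\psi_{c\tau}(\Pi v)-Q_j^\perp v\|\le\delta\quad\text{for these }v\text{ and every constant }c>0.$$
To see this, enlarge $H$ until $\|\Pi Q_jv\|\le\delta$. With $N=|H|$, take $\tau^{-2}=\min(n,\lceil N\log^2n\rceil)$ for $j<J$, and $\tau^{-2}=\lceil\sqrt{Nn}\rceil$ for $j=J$. Only $O(\tau^{-2})$ entries of $Q_j^\perp v$ exceed $c\tau$. By (F1), neither $\Pi$ nor clipping changes this vector. Clipping is 1-Lipschitz, so (F3) follows.

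*Step 2: three identities.* Let $\gamma=\lceil\eta J\rceil-1$. Put $B_\infty=Q^\perp BQ^\perp$, and let $\mathcal D$ be the closure of $Q^\perp B\mathcal S$. We claim that
$$R_jBR_j=0, \tag{4.5}$$
$$Q_kBQ_k^\perp BR_j=\Lambda R_j\qquad(j\le k\le J,\ k<j+\gamma), \tag{4.6}$$
$$\langle w',B_\infty^\ell w\rangle=\langle w',\Gamma_\ell w\rangle\qquad(w,w'\in\mathcal D,\ \ell\ge0). \tag{4.7}$$

For (4.5), take $y,z$ as in (F2). By (4.1),
$$\beta_N\langle y^2,Pz^2\rangle\le\beta_N/m+m^{1/J-\eta/2+o(1)}\to0.$$
Lemma 3(a), with $\delta$ arbitrary, gives $\langle y,Bz\rangle=0$. Now pass to limits of such vectors.

For (4.6), take $z$ as in (F2) and $y$ in the unit ball with $k$-small support. Apply (F3) at scale $k$ to $Bz$, with $H$ containing both supports. By (4.1) and $\gamma/J<\eta$,
$$\|Pz^2\|/\tau\le o(1)+m^{\{(k-j+1)/J-\eta\}/2+o(1)}\to0.$$
Lemma 3(b) gives $|\langle By,Q_k^\perp Bz\rangle-\langle y,\Lambda z\rangle|\le(K+3)\delta$. Let $\delta\to0$ and pass to limits.

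For (4.7), let $w=Q^\perp Bz$, where $z$ is in the unit ball and has $J$-small support. Apply (F3) to $Bz$ and to $BB_\infty^iw$, $i<\ell$, with $H$ containing that support. The iterates in Lemma 3(c) satisfy $\|w_0-w\|\le\delta$ and
$$\|w_{i+1}-B_\infty^{i+1}w\|\le3\|w_i-B_\infty^iw\|+\delta.$$
Letting $\delta\to0$ proves (4.7) for $w'=w$. Polarization and continuity give the general case.

*Step 3: splitting the operator.* Define $A=\sum_{j=1}^JQ_j^\perp BR_j$ on $\mathcal S$. Let $y,z$ lie in the ranges of $R_i,R_j$, with $i\le j$. By (4.6) with $k=j$,
$$\langle Ay,Az\rangle=\langle By,Q_j^\perp Bz\rangle=\langle y,\Lambda z\rangle. \tag{4.8}$$
Equation (4.6) also shows that $\|Q_k^\perp Bz\|^2=\langle z,\Lambda z\rangle$ for every permitted $k$. Subtracting these equalities for consecutive $k$ gives
$$R_kBR_j=0\qquad(j<k<j+\gamma,\ k\le J). \tag{4.9}$$

We next extend $A$. The space $\mathcal D$ is the sum of its parts on the two sides. For $w\in\mathcal D$ on side $\pm$, put $w^{(i)}=\pi_i^\pm(B_\infty)w$, where the $\pi_i^\pm$ are the orthonormal polynomials of $\mu_\pm$. By (4.7), $\langle w^{(i)},w'^{(i')}\rangle=I(i=i')\langle w,w'\rangle$. The three-term recurrence reads
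$$B_\infty w^{(i)}=c_iw^{(i+1)}+c_{i-1}w^{(i-1)},\qquad w^{(-1)}=0,$$
where $c_i^2$ is the value of $\Lambda$ on the side containing $w^{(i)}$.

Define $Aw^{(i)}=c_iw^{(i+1)}$, and let $\mathcal K$ be the closed span of $\mathcal S$ and all the $w^{(i)}$. Both $A$ and $B$ preserve $\mathcal K$ and exchange the sides. On $\mathcal K$,
$$B=A+A^*,\qquad A^*A=\Lambda,\qquad A^*\mathcal S_j\subseteq\mathcal S_{j-\gamma}. \tag{4.10}$$
The first identity is checked blockwise. It holds on the $\mathcal S$ block by (4.5), on the off-diagonal blocks by the definition of $A$, and on the remaining block by the recurrence. The second follows from (4.8), because $A\mathcal S\subseteq\mathcal S\oplus\mathcal D$ is orthogonal to every $w^{(i)}$ with $i\ge1$. For the third, a vector $v$ in the range of $R_k$ has $A^*v=\sum_{j<k}R_jBv$, and (4.9) applies.

*Step 4: the polynomial.* Let $\theta=\lim\log b/\log m$. By C2, $\theta<(L+1)\eta$ and $x\in\mathcal S_j$ with $j=\max(1,\lceil\theta J\rceil)$. Choose $J$ so large that $(L+1)\gamma\ge j$. Then $(A^*)^{L+1}x=0$.

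Put $x'=\Lambda^{-1}A^*x$ and $y_0=x-Ax'$. By (4.10), $A^*y_0=0$ and
$$x=y_0+Bx'-A^*x'.$$
The kernel of $(A^*)^L$ is the sum of its parts on the two sides, so it contains $x'$ and $A^*x'$. Induction on $L$ therefore gives
$$x=\sum_{i=0}^LB^iy_i,\qquad y_i\in\ker A^*.$$

For nonzero $y\in\ker A^*$ on side $\pm$, (4.10) shows that the normalized vectors $A^iy$ are orthonormal. On them, $B$ acts as the Jacobi matrix defining $\mu_\pm$. Also $A^iy\perp\ker A^*$ for $i\ge1$. Hence $\langle y',B^\ell y\rangle=\langle y',\Gamma_\ell y\rangle$ for all $y,y'\in\ker A^*$.

Write $y_i=y_i^++y_i^-$ and $h_\pm(\zeta)=\|\sum_i\zeta^iy_i^\pm\|^2$. For every $\ell\ge0$,
$$\langle x,B^\ell x\rangle=\int\zeta^\ell h_+\,d\mu_++\int\zeta^\ell h_-\,d\mu_-.$$
By (4.3), the polynomial $h=h_++\rho h_-$ lies in $\mathcal P_L$ and reproduces every moment with $\ell\ge1$. This contradicts the choice of $x_m$. ∎

**Lemma 4.** Assume C1 and C2, and fix a regular realization. Let $X$ be a sequence of matrices with $n$ columns and any number of rows, such that
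$$\|X^\top X\|_F^2=O(m),\qquad\|X\|_1=O(m\sqrt b).$$
Suppose $r^{-1}\mathrm{tr}(XB^\ell X^\top)$ converges for every $\ell\ge1$. Then the limits equal $\int\zeta^\ell h\,d\mu$ for a polynomial $h$ of degree at most $2L$ that is nonnegative on $\mathbb R$. The limits for even $\ell$ determine the even part of $h$, and those for odd $\ell$ determine its odd part.

*Proof:* Choose integers $N$ satisfying C2 in place of $b$, with $N/b\to\infty$. Obtain $X'$ by keeping the $N$ largest entries, in absolute value, of each row $x_i$. The discarded part has squared norm at most $\min(\|x_i\|^2,\|x_i\|\|x_i\|_1/\sqrt N)$. Since $\sum_i\|x_i\|^4\le\|X^\top X\|_F^2$, for every $R>0$,
$$\|X-X'\|_F^2\le R^{-2}\|X^\top X\|_F^2+R\|X\|_1/\sqrt N.$$
Thus $\|X-X'\|_F^2=o(m)$. Also $\|X\|_F^2\le\sqrt n\|X^\top X\|_F=O(m)$, so $X'$ has the same limits as $X$.

Apply Theorem 1 to the normalized rows of $X'$, and add the resulting polynomials with weights $\|x_i'\|^2/r$. The sums lie in a fixed multiple of $\mathcal P_L$. Compactness gives $h$, on letting first $m$ and then $\ell_0$ tend to infinity.

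If a polynomial $f$ satisfies $\int\zeta^\ell f\,d\mu=0$ for all $\ell\ge1$, then $\int\zeta^2f^2d\mu=0$, so $f=0$. The last assertion follows from this and the symmetry of $\mu$. ∎

### 4.2 One-sided Case

**Theorem 2.** Assume C1, C2 and $b/s^L\to\infty$. For every $\kappa\in(0,1]$,
$$\Delta(b,\kappa)\to_p\Delta_L(\kappa).$$
The bound $\Delta(b,\kappa)\ge\Delta_L(\kappa)-o_p(1)$ needs only C1 and C2. In particular, for every $1\le b=o(m)$,
$$\Delta(b,\kappa)\ge\Delta_{\lfloor1/\eta\rfloor}(\kappa)-o_p(1),\qquad\text{where }\Delta_{\lfloor1/\eta\rfloor}(\kappa)>0.$$
All these statements remain true if the constraint $\|W\|_0\le rb$ in (2.3) is replaced by $\|W\|_1\le r\sqrt b$.

*Proof:* By Lemma 1 and (4.3), the output of the algorithm has defect tending to $\Delta_L(\kappa)$, and $\langle W,U\rangle/r\to_p\int tp\,d\nu\ge\kappa$. It has $\|W\|_0=o(rb)$, and hence $\|W\|_1\le\|W\|_0^{1/2}\|W\|_F=o(r\sqrt b)$. Multiplication by $1+o_p(1)$ makes it feasible. This proves the upper bound.

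For the lower bound, fix a regular realization and feasible matrices $W$ whose defects converge along a subsequence to a finite number $\Delta$. Then $\|W^\top W\|_F^2=O(m)$, and $\|W\|_1=O(m\sqrt b)$ under either constraint.

For $c\in\mathbb R$, let $X_c=(cI,\ W)$, where $I$ is the $m\times m$ identity padded with zero rows. Then
$$\mathrm{tr}(X_cB^{2j}X_c^\top)=c^2\mathrm{tr}\,\Sigma^j+\mathrm{tr}(\Sigma^jW^\top W)\qquad(j\ge1),$$
$$\mathrm{tr}(X_cB^{2j+1}X_c^\top)=2c\langle W,U\Sigma^j\rangle\qquad(j\ge0).$$
Pass to a subsequence on which all these terms, divided by $r$, converge. Lemma 4 gives a nonnegative polynomial $h_c$ for each $c$. By its uniqueness assertion and (4.3), there are polynomials $p,q$, independent of $c$ and with $\deg q\le L$, such that
$$h_c(\zeta)=c^2+2c\,\zeta p(\zeta^2)+q(\zeta^2).$$
Nonnegativity for all real $c$ and $\zeta$ gives $q(t)\ge tp(t)^2$ for all $t\ge0$. The first moment gives $\int tp\,d\nu=\lim\langle W,U\rangle/r\ge\kappa$. Hence $(p,q)$ is feasible in (2.4).

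For every polynomial $f$ with $f(0)=0$, Cauchy–Schwarz gives
$$\int f(q-1)\,d\nu=\lim r^{-1}\mathrm{tr}\{f(\Sigma)(W^\top W-I)\}\le\Delta\|f\|_{L^2(\nu)}.$$
These polynomials are dense in $L^2(\nu)$, because the support of $\nu$ is compact and excludes zero. Therefore $\Delta\ge\|q-1\|_{L^2(\nu)}\ge\Delta_L(\kappa)$. Positivity follows from Lemma 2. ∎

**Remark:** The restriction $b=o(m)$ cannot be dropped. The polar factor of $U$ is exactly orthonormal and has at most $m$ nonzero entries per column. Its correlation with $U$ tends to $\int\sqrt t\,d\nu\ge1-\rho/2$.

### 4.3 Two-sided Case

**Theorem 3.** Assume C1 and C3, and let $\epsilon_m\to0$. Then
$$\sup\frac{|\langle C,M\rangle|}{\|C\|_F\|M\|_F}\to_p0,$$
where the supremum is over all nonzero orthogonal representations, with any number of layers, satisfying $\mathrm{Pen}(M)\le\epsilon_mm\|M\|_F$.

*Proof:* Put $\Omega=DV^\top VD$, which is independent of $U$. Condition on $V$ and $\xi$. By sign symmetry, the off-diagonal contribution to $\mathrm{tr}(\Sigma^j\Omega)$ has second moment $O(\|\Omega\|_F^2)=O_p(m)$. Together with (4.2), this gives
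$$r^{-1}\mathrm{tr}(\Sigma^j\Omega)=r^{-1}\mathrm{tr}(\Omega)\int t^jd\nu+o_p(1). \tag{4.11}$$
Fix a realization that is regular for $U$, for $V$ and for (4.11) in both orders of $U,V$. Then $\|C\|\le9$, and $\|C\|_F^2=\mathrm{tr}(\Sigma\Omega)\asymp m$.

We first show that $\langle C,M\rangle=o(m)$ whenever $M=\sum_kw_kz_k^\top$ is orthogonal, has unit weights, and satisfies $\mathrm{Pen}(M)=o(m^{3/2})$. Split the layers according to whether $\|w_k\|_1\le\|z_k\|_1$. Transposition exchanges the two groups and the roles of $U,V$, so it suffices to treat the first group. Define
$$F=\begin{pmatrix}M^\top\\I_m-\sum_kw_kw_k^\top\end{pmatrix},\qquad\Xi=\begin{pmatrix}VD\\0\end{pmatrix},\qquad X=(F,\ \Xi).$$
Orthogonality gives $F^\top F=I_m$. Moreover $\|F\|_1\le m+2\,\mathrm{Pen}(M)$, $\|\Xi\|_1=O(m\sqrt s)$ and $\|X\|\le4$. After passing to a subsequence, Lemma 4 applies with some $b=o(m)$ and $L=\lfloor1/\eta\rfloor$. We have
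$$\mathrm{tr}(XB^{2j}X^\top)=\mathrm{tr}\,\Sigma^j+\mathrm{tr}(\Sigma^j\Omega)\quad(j\ge1),\qquad\mathrm{tr}(XBX^\top)=2\langle C,M\rangle.$$
By (4.3) and (4.11), the even part of $h$ is constant. Since $h\ge0$ on all of $\mathbb R$, its odd part is a bounded odd polynomial, and hence zero. Thus $\langle C,M\rangle/r\to0$.

For general weights, normalize $\|M\|_F^2=m$ and write
$$M=\int_0^\infty M_t\,dt,\qquad M_t=\sum_{a_k>t}w_kz_k^\top.$$
Fix $R>1$. For $t\in[1/R,R]$, we have $\mathrm{Pen}(M_t)\le R\,\mathrm{Pen}(M)$. The first part, applied to the worst $t$ for each $m$, gives $\langle C,M_t\rangle=o(m)$ uniformly on this interval. For all $t$,
$$|\langle C,M_t\rangle|\le9\,\mathrm{rank}(M_t)\le9m\min(1,t^{-2}).$$
The remaining $t$ therefore contribute at most $18m/R$. Let $R\to\infty$. ∎

**Remark:** If every layer has $o(m)$ nonzero entries, uniformly, then $\mathrm{Pen}(M)\le o(\sqrt m)\sum_ka_k=o(m\|M\|_F)$, so the theorem applies. The true representation (3.1) has penalty $O(ms)$, which is $o(m\|C\|_F)$ when $\eta<1/2$. It is excluded only by the orthogonality requirement.

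The order $m\|M\|_F$ is sharp. An orthogonal polar factor $O$ of $C$, represented as $\sum_k(Oe_k)e_k^\top$, has penalty at most $m\|O\|_F$ and satisfies $\langle C,O\rangle\ge\|C\|_F^2/9$.

**Theorem 4.** Assume C1, C3 and the design of Section 3.

(i) With $\lambda=3\sigma\sqrt{\log m}$,
$$\|\hat C_\lambda-C\|_F^2/\|C\|_F^2=O_p(\sigma s\sqrt{\log m}).$$

(ii) If $m\sigma^2\to\infty$, then
$$\inf_{\lambda\ge0}\|\hat C^\perp_\lambda-C\|_F^2/\|C\|_F^2\ge1-o_p(1).$$

*Proof:* For (i), $\sigma\|Z\|_\infty\le\lambda$ with probability tending to one, and $\|M\|_1\le\mathrm{Pen}(M)$ always. Comparison with (3.1) gives
$$\tfrac12\|\hat C_\lambda-C\|_F^2\le\sigma\langle Z,\hat C_\lambda-C\rangle+\lambda\,\mathrm{Pen}(C)-\lambda\,\mathrm{Pen}(\hat C_\lambda)\le2\lambda\,\mathrm{Pen}(C)=O_p(\lambda ms).$$

For (ii), abbreviate $\hat C=\hat C_\lambda^\perp$. Optimizing (3.2) along rays gives
$$\|\hat C\|_F^2=\langle Y,\hat C\rangle-\lambda\,\mathrm{Pen}(\hat C),\qquad\|\hat C\|_F\ge\frac{\langle Y,M\rangle-\lambda\,\mathrm{Pen}(M)}{\|M\|_F} \tag{4.12}$$
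for every nonzero feasible $M$. Work on a regular realization and take any sequence of values $\lambda$. We may assume $\|\hat C\|_F\le2\|C\|_F$, since otherwise the error already exceeds $\|C\|_F$. After passing to a subsequence, either $\lambda/\sigma\to\infty$ or $\lambda\le K\sigma$ for an integer $K\ge1$.

Suppose $\lambda/\sigma\to\infty$. Since $\|Y\|_F=O(\sigma m)$, (4.12) gives
$$\mathrm{Pen}(\hat C)\le\|Y\|_F\|\hat C\|_F/\lambda=o(m\|\hat C\|_F).$$
The proof of Theorem 3 then gives $\langle C,\hat C\rangle=o(m)$. Hence $\|\hat C-C\|_F^2\ge\|C\|_F^2-o(m)$.

Suppose instead that $\lambda\le K\sigma$. We show that the estimator overfits. Put $\alpha=\Pr\{|N(0,1)|>2K\}$ and $k=\lfloor\epsilon m\rfloor$, where $0<\epsilon<\rho$. Let $F$ be the $m\times k$ matrix with entries
$$F_{ij}=\mathrm{sign}(Z_{ij})I(|Z_{ij}|>2K)/\sqrt{\alpha m}.$$
Then $\|F\|_1/(k\sqrt{\alpha m})\to_p1$. The first two Marchenko–Pastur moments give $\|F^\top F-I\|_F^2/k\to_p\epsilon$. We include these limits, for integer $K$ and rational $\epsilon$, in the definition of regularity.

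A polar factor $W$ of $F$ satisfies $\|W-F\|_F\le\|F^\top F-I\|_F\le2\sqrt{\epsilon k}$. Let $M=\sum_{j\le k}w_je_j^\top$, so that $\mathrm{Pen}(M)=\|W\|_1$ and $\|M\|_F=\sqrt k$. Since $\sum_{i,j}Z_{ij}F_{ij}\ge2K\|F\|_1$, Cauchy–Schwarz gives
$$\langle Z,M\rangle-K\,\mathrm{Pen}(M)\ge k\sqrt m\,\{K\sqrt\alpha-2(1+K)\sqrt\epsilon-o(1)\}.$$
Choose $\epsilon$ so that the constant in braces is positive. As $\langle C,M\rangle=O(m)=o(\sigma m^{3/2})$, (4.12) yields $\|\hat C\|_F\ge c\sigma m$ for some $c>0$. Because $m\sigma^2\to\infty$, this contradicts $\|\hat C\|_F=O(\sqrt m)$. ∎

**Remark:** Let $\eta<1/2$ and $m^{-1/2}\ll\sigma\ll(s\sqrt{\log m})^{-1}$. The unconstrained estimator is then consistent, whereas the constrained estimator fails even if an oracle selects $\lambda$. The level $m^{-1/2}$ is also where the least squares estimator $Y$ ceases to be consistent.

## 5 Discussion

Relaxing orthogonality is often presented as a computational convenience. With many overlapping pathways, Theorems 2–4 show that it is necessary for a sparse description of the coefficient matrix. This holds for every fixed $\rho>0$, however close to orthonormal the pathways are. It does not conflict with the guarantees of Uematsu et al. (2019), which assume that the true singular vectors are exactly sparse. It shows that nearly orthonormal sparse layers need not satisfy that assumption even approximately.

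Our results concern Gaussian loadings and a rank proportional to the dimension. Theorem 4 concerns global minimizers with unit weights and a common $\lambda$, while Theorems 2 and 3 apply to the output of any method. The algorithm attaining the frontier uses $m+r$ additional coordinates. The lower bound remains valid without them, but we have not determined the exact frontier in that case. Another open question is whether Theorem 3 extends to layers for which $w_k$ and $z_k$ each have $o(m)$ nonzero entries but their outer product has more than $m$.
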